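# A Sharp Width Law for Shallow Denoisers on a Cell with a Curved Codimension-One Skeleton

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang & Wang (2024) proposed that image data lie on CW complexes, and argued that mixing a cell with its skeleton obstructs diffusion models. We determine the size of this obstruction for denoisers with one hidden layer, allowing arbitrary weights and a separate activation function for each unit. The data mix a smooth compactly supported density on $\mathbb R^d$, $d\ge5$, with a smooth positive density on a closed hypersurface inside it. At small noise variance $\delta$, each component alone is fitted with width $\delta^{-o(1)}$. For the mixture, the least excess loss at width $m\le\delta^{-\alpha}$, with $\alpha<(d-1)/2$, has exact order $\min\{1,\delta^{-1}m^{-3/(d-1)}\}$. A second hidden layer removes the obstruction. If the Gauss curvature of the hypersurface never vanishes, narrow networks lose the skeleton: at any fixed width, the reverse SDE puts no mass on it, provided that the denoisers do no worse than predicting zero. For a Gaussian mixed with a sphere, we prove a width bound that is exponential in $d$ once $\delta$ is a small multiple of $d^{-3/2}$.

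## 1. Introduction

The CW complex hypothesis (Wang & Wang, 2024) states that image data are carried by cells of different dimensions that are glued together. It weakens the union of manifolds hypothesis (Brown et al., 2023), in which the pieces are disjoint. One of its motivations is an experiment in which a diffusion model (Ho et al., 2020) learns two components well when trained on each separately, but less well when trained on their mixture.

Proposition 4.2 of Wang and Wang offers an explanation. For a flat skeleton $K$ in a cell $M$, the training target along the extra directions has size at least of order $1$ near $K$, and size $O(\sqrt\delta)$ at typical points of $M$. They infer that a network with a limited budget will favor $K$ and neglect $M$. The proposition concerns only the target, so it leaves open how much mixing costs and which component is lost.

We answer both questions for networks with one hidden layer and smooth skeletons of codimension one. Curvature, which their local model discards, turns out to be decisive. Our contributions are as follows.

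1. In Section 2, we find the exact order of the least excess loss for every smooth closed hypersurface in dimension $d\ge5$, over a polynomial range of widths. Mixing raises the required width from $\delta^{-o(1)}$ to $\delta^{-(d-1)/3}$.

2. In Section 3, we show that if the Gauss curvature never vanishes, a narrow network that does no worse than predicting zero ignores the skeleton. This reverses the expected direction. At any fixed width, the associated reverse SDE then never ends on the skeleton.

3. In Section 4, we prove a lower bound with absolute constants for a Gaussian mixed with a sphere. It also covers units that are arbitrary functions of up to $d/10$ linear features.

**Comparison with past literature.** Boffi et al. (2024) proved that shallow denoisers adapt to linear low dimensional structure. Martinez et al. (2026) proved convergence rates for deep denoisers on stratified spaces. Li et al. (2025) showed that, on a single manifold, the support is recovered at a coarser score accuracy than the density. We know of no earlier width lower bound for a cell mixed with its skeleton.

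The closest technical work is on ridge approximation and depth separation. The resolution $m^{-1/(d-1)}$ appears for Sobolev classes in Maiorov (1999), and for radial functions in Oskolkov (1997) and Konovalov et al. (2008). Eldan & Shamir (2016) exploited the fact that the spectrum of a shallow network lies on $m$ lines, and Safran & Shamir (2017) applied their result to indicators of balls. That argument needs a heavy-tailed input law. Daniely (2017) and Safran et al. (2024) treat compactly supported laws with bounded weights. Bortolotto et al. (2026) treat radial targets under Gaussian input using Hermite expansions.

Our Lemma A.2 is a local version of the Eldan–Shamir argument. It needs no symmetry and no weight bound, and it uses the network only near the skeleton. Its proof combines orthogonal ridge polynomials (Logan & Shepp, 1975; Petrushev, 1998) with averaging over translates, a device used for exponential sums by Borwein & Erdélyi (2000). The trace–rank step in Appendix C follows Vybíral (2020).

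## 2. The cost of mixing a cell with its skeleton

### 2.1. The model

Let $d\ge5$ and $0<\gamma<1$. The data distribution is
$$\nu=(1-\gamma)\nu_M+\gamma\nu_K .$$
In Sections 2 and 3 we assume the following.

- The cell measure $\nu_M$ has a density $\rho_M\in C_c^\infty(\mathbb R^d)$.
- The skeleton $K$ is a compact connected smooth hypersurface without boundary, and $\rho_M>0$ on $K$.
- The measure $\nu_K$ has a smooth positive density on $K$.

A noised sample is $z=x+\sigma\varepsilon$, where $x\sim\nu$, $\varepsilon\sim\mathcal N(0,I)$ and $\delta=\sigma^2$. The target, the loss and the excess loss are
$$\bar\varepsilon(z)=\mathbb E[\varepsilon\mid z],\qquad \mathcal L(f)=\mathbb E|\varepsilon-f(z)|^2,\qquad \mathcal E(f)=\mathcal L(f)-\mathcal L(\bar\varepsilon)=\mathbb E|f(z)-\bar\varepsilon(z)|^2 .$$
We write $\mathbb E_M,\mathbb E_K$ for expectations with $x\sim\nu_M$ or $x\sim\nu_K$, and put $\|f\|_M^2=\mathbb E_M|f(z)|^2$ and $\|f\|_K^2=\mathbb E_K|f(z)|^2$. The excess losses for training on $\nu_M$ alone and on $\nu_K$ alone are $\mathcal E_M$ and $\mathcal E_K$.

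**Definition 2.1.** *The class $\mathcal R_m$ consists of the maps $f:\mathbb R^d\to\mathbb R^d$ each of whose coordinates is a sum of $m$ ridge functions $g_i(\theta_i\cdot z)$. Here the $\theta_i$ are unit vectors, and the profiles $g_i$ are continuous with at most polynomial growth.*

This class contains all networks with one hidden layer of $m$ ReLU, GELU or sigmoid units, with no bound on the weights. A linear skip connection adds one to $m$. A different network may be used at each noise level.

### 2.2. The width law

Implicit constants in Sections 2 and 3 may depend on $\nu$ and on the fixed exponents, but not on $\delta$, $m$ or $f$.

**Theorem 2.2.** *Fix $0<\alpha<(d-1)/2$ and $\kappa>0$. For all sufficiently small $\delta$, the following hold.*

1. *(Separate training.) We have $\mathcal E_M(0)\lesssim\delta$, and some $f\in\mathcal R_m$ with $m\le\delta^{-\kappa}$ has $\mathcal E_K(f)\lesssim\delta$.*

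2. *(Mixed training.) For $1\le m\le\delta^{-\alpha}$,*
$$\inf_{f\in\mathcal R_m}\mathcal E(f)\asymp\min\big\{1,\ \delta^{-1}m^{-3/(d-1)}\big\}.$$

3. *(Trade-off.) There is a constant $c_0>0$ such that, for $m\le\delta^{-\alpha}$ and $f\in\mathcal R_m$,*
$$\|f-\bar\varepsilon\|_K^2\le c_0\quad\Longrightarrow\quad\|f-\bar\varepsilon\|_M^2\gtrsim\delta^{-1}m^{-3/(d-1)} .$$

4. *(Two hidden layers.) A layer of at most $\delta^{-\kappa}$ ridge units followed by $4(d+1)$ ReLUs achieves $\mathcal E\lesssim\sqrt\delta\log^3(1/\delta)$.*

The proof is in Appendix A. In particular, the least excess loss tends to zero if and only if $m\,\delta^{(d-1)/3}\to\infty$.

The exponent has a simple meaning. To fit $K$, the network must grow like $\operatorname{dist}(z,K)/\sigma$ near $K$. With $m$ directions it can switch this growth off only at distance $w=m^{-1/(d-1)}$. The resulting error on the cell is $\int_0^w(r/\sigma)^2\,dr\asymp w^3/\delta$.

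The theorem also holds when $\mathbb R^d$ is a subspace of a larger $\mathbb R^D$. The additional coordinates of the target are the linear functions $z^\perp/\sigma$, and averaging a network over $z^\perp$ increases neither its width nor its errors in the first $d$ coordinates. Curvature, however, cannot be removed. For a skeleton in a hyperplane, one unit already gives vanishing excess loss (Remark A.6).

## 3. Consequences for generated samples

### 3.1. Which component is lost

Part 3 of Theorem 2.2 confirms that fitting the skeleton damages the cell. Below the critical width, however, the loss does not reward this trade. Note that predicting zero has loss $d$.

**Proposition 3.1.** *Suppose that the Gauss curvature of $K$ vanishes nowhere, and let $\delta\le1$. Every $f\in\mathcal R_m$ with $\mathcal L(f)\le d$ satisfies*
$$\|f\|_M^2+\|f\|_K^2\lesssim\delta\,m^{3/(d-1)} .$$
*Consequently, if $\delta\to0$ and $m=o(\delta^{-(d-1)/3})$, then $\|f-\bar\varepsilon\|_M\to0$ and $\|f-\bar\varepsilon\|_K\to1$.*

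### 3.2. The reverse process

Let $f_\delta(z)$ be measurable and locally bounded on $(0,\delta_0]\times\mathbb R^d$, where $\delta_0\le1$. The associated sampler is any weak solution of
$$dY_t=-(\delta_0-t)^{-1/2}f_{\delta_0-t}(Y_t)\,dt+dW_t,\qquad 0\le t<\delta_0 .\tag{1}$$
Its output is $\lim_{t\uparrow\delta_0}Y_t$, or a failure symbol if the process explodes or the limit does not exist. With the exact target and the exact initial law, the output has law $\nu$.

**Theorem 3.2.**

1. *Suppose that the Gauss curvature of $K$ vanishes nowhere, and fix any finite $m$. Assume that $f_\delta\in\mathcal R_m$ and $\mathcal L(f_\delta)\le d$ for every $\delta\le\delta_0$. Then, for every initial law, the output lies in $K$ with probability zero. Its total variation distance from $\nu$ is therefore at least $\gamma$.*

2. *Let $K$ be the unit sphere. Then $\mathcal R_{2d-1}$ contains denoisers with $\mathcal E_M\lesssim\delta$ and denoisers with $\mathcal E_K\lesssim\delta$. Use them to run (1) for each component, starting from its exact noised law at level $\delta_0$. Mixing the two outputs with weights $1-\gamma$ and $\gamma$ gives a law within total variation distance $O(\sqrt{\delta_0})$ of $\nu$.*

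The proofs are in Appendix B. Thus, on a sphere, a fixed width suffices for the final stage of sampling after separate training. No fixed width suffices after mixed training.

## 4. Dependence on the dimension

The constants above depend on $d$. We now give an example in which they do not. Let $\mathcal R_{m,q}$ be defined as in Definition 2.1, but with units $g_i(A_iz)$, where $A_i\in\mathbb R^{q\times d}$. Each unit may itself be a deep network of $q$ linear features.

**Theorem 4.1.** *Let $\gamma=1/2$ and $\nu_M=\mathcal N(0,I_d)$, and let $\nu_K$ be uniform on the sphere of radius $\sqrt d$. There are absolute constants $c,C,\delta_*>0$ such that the following hold for all $q\ge1$, $d\ge10q-5$ and $\delta\le\delta_*$.*

1. *A linear map has $\mathcal E_M=0$, and an element of $\mathcal R_{2d-1}$ has $\mathcal E_K\le C\delta$.*

2. *Put $L=\lfloor c\,\delta^{-2/3}\rfloor$. Every $f\in\mathcal R_{m,q}$ with $\mathcal E(f)\le1/4$ has*
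$$m+1>\frac1d\prod_{i=0}^{L-1}\frac{d+2i}{2q-1+2i}.$$

The proof is in Appendix C. For fixed $\delta$ and $q$, the bound grows like $d^{L-1}$. When $L\ge d$, each of the first $d$ factors is at least $15/11$ and the others exceed $1$. In that case $m+1>(15/11)^d/d$.

## 5. Conclusions, limitations and future directions

For shallow denoisers and closed skeletons of codimension one, the obstruction proposed by Wang and Wang is real, and its critical width is $\delta^{-(d-1)/3}$. Under nonvanishing curvature, the component lost at smaller widths is the skeleton.

Our lower bounds cover the standard activations, while the matching upper bounds use freely chosen profiles. We do not prove an upper bound matching Theorem 4.1. All results concern the population loss, and the sampling theorem concerns the continuous-time SDE. They neither explain nor contradict the experiment of Wang and Wang, which uses a deep network and a skeleton of large codimension. Finding the width law in higher codimension is a natural next step.

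## A. Supplementary materials for Section 2

### A.1. Local inequalities for ridge sums

Fix unit vectors $\theta_1,\dots,\theta_m$. Let $V$ be the space of sums $\sum_ig_i(\theta_i\cdot z)$ with continuous profiles. This space is invariant under translations. We write $B_r$ for the ball of radius $r$ about $0$, and $\phi_h=h^{-d}\phi(\cdot/h)$. Constants in this subsection do not depend on $m$ or on the directions.

**Lemma A.1.** *Fix $\eta>0$ and $\phi\in C_c^\infty(B_1)$. For $0<h\le\eta/8$ there is $e_h\in L^2(B_\eta)$ such that*
$$\int f\phi_h=\int fe_h\quad\text{for all }f\in V,\qquad\|e_h\|_2^2\lesssim\min\{m/h,\ h^{-d}\}.$$

*Proof.* The bound $h^{-d}$ is attained by $e_h=\phi_h$. For the other bound, rescale so that $\eta=2$. By the Riesz representation theorem, it suffices to prove
$$\Big|\int f\phi_h\Big|^2\lesssim\frac mh\,\|f\|_{L^2(B_2)}^2 .\tag{2}$$

The operator $\mathcal Dg=-\operatorname{div}((I-zz^\top)\nabla g)$ is symmetric on $C^2(\overline{B_1})$, because $(I-zz^\top)z=0$ on the boundary. With $t=\theta\cdot z$, it sends $g(t)$ to $-(1-t^2)g''+(d+1)tg'$. Hence, for the Gegenbauer polynomial $C_n^{d/2}$, the function $C_n^{d/2}(\theta\cdot z)$ is an eigenfunction with eigenvalue $n(n+d)$. The spaces
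$$W_n=\operatorname{span}\{C_n^{d/2}(\theta_i\cdot z):i\le m\}$$
are therefore orthogonal in $L^2(B_1)$, and each has dimension at most $m$. By the Weierstrass theorem their closed span contains $V$. Let $\mathcal B$ be a union of orthonormal bases of the $W_n$.

For $y\in B_{1/2}$, the translate $f(\cdot-y)$ lies in $V$, and its norm in $L^2(B_1)$ is at most $\|f\|_{L^2(B_2)}$. Thus
$$\Big|\int f\phi_h\Big|^2=|\langle f(\cdot-y),\phi_h(\cdot-y)\rangle|^2\le\|f\|_{L^2(B_2)}^2\sum_{e\in\mathcal B}|\langle e,\phi_h(\cdot-y)\rangle|^2 .\tag{3}$$
For $e\in\mathcal B\cap W_n$, Young's inequality gives $\int_{B_{1/2}}|\langle e,\phi_h(\cdot-y)\rangle|^2dy\lesssim1$. If $n\ge1$, we may first replace $e$ by $\mathcal De/(n(n+d))$ and move $\mathcal D$ onto the second factor. Since $|\mathcal D\phi_h(\cdot-y)|\lesssim h^{-d-2}\mathbf 1_{y+B_h}$, the same integral is also $\lesssim(nh)^{-4}$. Averaging (3) over $y$ gives (2), because $\sum_{n\ge0}\min\{1,(nh)^{-4}\}\lesssim1/h$. □

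**Lemma A.2.** *Let $d\ge5$ and $\eta>0$. Let $u$ be a bounded function supported in a compact set $S$, with $|\hat u(\xi)|\le A(1+|\xi|)^{-(d-3)/2}$. Then every $f\in V$ satisfies*
$$\Big|\int fu\Big|\lesssim A\,m^{3/(2(d-1))}\,\|f\|_{L^2(S+B_{2\eta})}.$$

*Proof.* Choose $\chi\in C_c^\infty(B_1)$ with integral $1$ and vanishing moments of orders $1,\dots,d$. Put $\phi=\chi_{1/2}+\chi$ and $\psi=\chi_{1/2}-\chi$, so that
$$\phi_h*\psi_h=\chi_{h/2}*\chi_{h/2}-\chi_h*\chi_h .$$
Let $h$ run over $2^{-j}h_0$, $j\ge0$, where $h_0=\eta/8$. Telescoping gives, in $L^2$,
$$u=u*\chi_{h_0}*\chi_{h_0}+\sum_hu*\psi_h*\phi_h .$$
The first term has $L^2$ norm $\lesssim A$.

Put $v=u*\psi_h$. Since $|\hat\psi(\xi)|\lesssim\min\{1,|\xi|^d\}$, we have $\|\hat v\|_\infty\lesssim Ah^{(d-3)/2}$. Applying Lemma A.1 to each translate of $f$ gives $\int f\,(v*\phi_h)=\int f\,(v*e_h)$. The function $v*e_h$ is supported in $S+B_{2\eta}$. By Plancherel's theorem,
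$$\|v*e_h\|_2\le\|\hat v\|_\infty\|e_h\|_2\lesssim A\min\{m^{1/2}h^{(d-4)/2},\ h^{-3/2}\}.$$
The two expressions agree at $h=m^{-1/(d-1)}$. As $d\ge5$, their minimum decays geometrically on both sides of this value. Summing over $h$ proves the lemma. □

### A.2. The training target

Put $w=m^{-1/(d-1)}$ and $T=\log(1/\sigma)$. Let $N_x$ be the orthogonal projection onto the normal line at $x\in K$.

Choose a smooth function $P$ that equals the signed distance near $K$, is nonzero off $K$, is locally constant outside a tubular neighborhood, and has $|\nabla P|\le1$. Put $Q=P\nabla P$, so that $|Q|\le|P|$. On $K$ we have $Q=0$ and $DQ=N_x$. Therefore
$$|P(z)|\le\sigma|\varepsilon|,\qquad|Q(z)/\sigma-N_x\varepsilon|\lesssim\sigma|\varepsilon|^2\qquad(x\in K).\tag{4}$$
The noised cell has density at most $\|\rho_M\|_\infty$, so
$$\mathbb P_M(|P(z)|\le t)\lesssim t\qquad(t>0).\tag{5}$$
Fix a cube $\Omega=[-R,R]^d$ with $\operatorname{supp}\nu\subset\frac12\Omega$.

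We use the classical fact that a polynomial of degree at most $n$ is a sum of $\binom{n+d-1}{d-1}$ ridge polynomials (Pinkus, 2015, Chapter 5).

**Lemma A.3.** *Let $H(t)=\int e^{i\omega t}b(\omega)\,d\omega$, with $b\in C_c^\infty(-1,1)$ real and even. Let $F$ be $P$, $Q_j$ or $Q_jH(nP)$, where $1\le n\lesssim1/\sigma$. There is a polynomial $\tilde F$ of degree $O(n)$ such that, for every fixed $N$,*
$$\sup_\Omega|\tilde F-F|\lesssim n^{-N},\qquad\|\tilde F-F\|_M+\|\tilde F-F\|_K\lesssim n^{-N}.$$

*Proof.* Substitute $z_j=R\cos t_j$ and expand in a Fourier series in $t$. In the third case, the coefficient of index $\ell\in\mathbb Z^d$ is an average of integrals with fixed smooth amplitude and phase $n\omega P-\ell\cdot t$. For $|\ell|\ge Cn$, this phase has gradient at least $|\ell|/2$, and all its derivatives are $O(|\ell|)$. Integration by parts bounds the coefficient by $O(|\ell|^{-N-d})$. The first two cases are the same with $\omega=0$. The partial sum over $|\ell|_\infty\le Cn$ is even in each $t_j$, so it is a polynomial $\tilde F$ in $z$. This proves the first bound.

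Outside $\Omega$, Chebyshev's growth inequality on lines through the origin gives
$$|\tilde F(z)|\lesssim(2|z|_\infty/R)^{O(n)}\le(1+2\sigma|\varepsilon|/R)^{O(n)}\le e^{O(|\varepsilon|)} .$$
The event $z\notin\Omega$ forces $|\varepsilon|\ge R/(2\sigma)$. Its contribution is thus smaller than every power of $\sigma$. □

Define $\varepsilon^*=N_x\varepsilon$ when $x$ is drawn from $\nu_K$, and $\varepsilon^*=0$ when $x$ is drawn from $\nu_M$. Put
$$J(f)=\mathbb E|f(z)-\varepsilon^*|^2=(1-\gamma)\|f\|_M^2+\gamma\,\mathbb E_K|f(z)-N_x\varepsilon|^2 .$$

**Lemma A.4.** *Under each of $\nu_M$, $\nu_K$ and $\nu$, we have $\mathbb E\big|\mathbb E[\varepsilon-\varepsilon^*\mid z]\big|^2\lesssim\delta$. Consequently,*
$$\mathcal E_M(0)\lesssim\delta,\qquad\mathcal E_K(f)\lesssim\delta+\mathbb E_K|f(z)-N_x\varepsilon|^2,\qquad\mathcal E(f)\lesssim\delta+J(f).$$

*Proof.* Let $h$ be a smooth compactly supported vector field. Integration by parts, first in $\varepsilon$ and then in $x$, gives
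$$\mathbb E_M\langle\varepsilon,h(z)\rangle=-\sigma\,\mathbb E_M\langle\nabla\log\rho_M(x),h(z)\rangle .$$
A nonnegative function in $C_c^\infty$ satisfies $|\nabla\rho_M|^2\lesssim\rho_M$, so the right side is $O(\sigma\|h\|_M)$. Similarly,
$$\mathbb E_K\langle(I-N_x)\varepsilon,h(z)\rangle=\sigma\,\mathbb E_K\operatorname{tr}\big((I-N_x)Dh(z)\big)=\sigma\,\mathbb E_K\langle\beta(x),h(z)\rangle .$$
The last step is the divergence theorem on $K$. The field $\beta$ is built from the mean curvature and the logarithmic derivative of the density, and is bounded. Duality proves the first claim. The others follow from $\bar\varepsilon-f=\mathbb E[\varepsilon-\varepsilon^*\mid z]+\mathbb E[\varepsilon^*-f\mid z]$, applied under each law. □

Fix $\eta>0$ such that $\rho_M$ is bounded below on $K+B_{4\eta}$, and put $U=K+B_{3\eta}$. For $\sigma\le1$ the noised cell has density $\gtrsim1$ on $U$, so
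$$\|f\|_{L^2(U)}\lesssim\|f\|_M .\tag{6}$$

**Lemma A.5.** *Fix a smooth function $\zeta$ on $K$ such that the Gauss curvature is nonzero on its support. For $\sigma\le1$ and $f\in\mathcal R_m$,*
$$\big|\mathbb E_K[\zeta(x)\langle\varepsilon,f(z)\rangle]\big|\lesssim\sigma w^{-3/2}\|f\|_M+\sigma\|f\|_K .$$

*Proof.* By Cauchy–Schwarz, the event $|\sigma\varepsilon|>\eta$ contributes $O(\sigma\|f\|_K)$. Define the bounded function $k_j$ by
$$\int Fk_j=\mathbb E\big[\varepsilon_j\mathbf 1_{|\sigma\varepsilon|\le\eta}F(\sigma\varepsilon)\big].$$
The remaining contribution is $\sum_j\int f_ju_j$, where $u_j=(\zeta\nu_K)*k_j$. Since $k_j$ is odd, $|\hat k_j(\xi)|\le\sigma|\xi|$.

A smooth compactly supported density on a hypersurface of nonzero Gauss curvature has Fourier transform $O((1+|\xi|)^{-(d-1)/2})$ (Stein, 1993, Chapter VIII, §3). Hence $|\hat u_j(\xi)|\lesssim\sigma(1+|\xi|)^{-(d-3)/2}$. Apply Lemma A.2 to each coordinate, and then use (6). □

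### A.3. Proof of Theorem 2.2

*Part 1.* The claim for the cell is in Lemma A.4. For the skeleton, apply Lemma A.3 with $n=\lceil\sigma^{-\min\{1,\kappa/d\}}\rceil$ and $N$ large. This gives $\tilde P$ and $\tilde Q$ with errors $O(\sigma^2)$, and together they use at most $\delta^{-\kappa}$ ridge functions. By (4) and Lemma A.4, $\mathcal E_K(\tilde Q/\sigma)\lesssim\delta$.

*Part 4.* Let $\tau$ be the continuous piecewise linear function that equals $t$ on $[-1,1]$, vanishes outside $[-2,2]$, and is affine in between. It is a combination of four ReLUs. Put
$$f_j=T\left[\tau\Big(\frac{2\tilde P+\tilde Q_j}{\sigma T}\Big)-\tau\Big(\frac{2\tilde P}{\sigma T}\Big)\right].$$
We always have $|f_j|\le2T$. On $\Omega$, the inequality $|Q_j|\le|P|$ shows that $f=\tilde Q/\sigma$ where $|P|\le\sigma T/4$, and that $f=0$ where $|P|\ge3\sigma T$. The events $|\varepsilon|>T/4$ and $z\notin\Omega$ have probability smaller than every power of $\sigma$. Thus (4) and (5) give $J(f)\lesssim\sigma T^3$, and Lemma A.4 gives $\mathcal E(f)\lesssim\sigma T^3$.

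This proves Part 4. By the triangle inequality, it also gives
$$J(\bar\varepsilon)\lesssim\sigma T^3 .\tag{7}$$

*Lower bounds in Parts 2 and 3.* The assumption $m\le\delta^{-\alpha}$ means that $w\ge\sigma^\lambda$, where $\lambda=2\alpha/(d-1)<1$. Therefore
$$\sigma T^3=o\big(\min\{1,w^3/\delta\}\big).\tag{8}$$
At a point of $K$ farthest from the origin, the Gauss curvature is nonzero. Choose $\zeta\ge0$ supported near that point, with $\int\zeta\,d\nu_K=1$. Then $\mathbb E_K[\zeta(x)\langle\varepsilon,N_x\varepsilon\rangle]=1$.

Put $\Delta^2=\mathbb E_K|f(z)-N_x\varepsilon|^2$, so that $\|f\|_K\le1+\Delta$. Cauchy–Schwarz and Lemma A.5 give, for small $\sigma$,
$$1\lesssim\Delta+\sigma w^{-3/2}\|f\|_M .\tag{9}$$
Hence $J(f)\gtrsim\min\{1,w^3/\delta\}$. Since $\mathcal E(f)^{1/2}\ge J(f)^{1/2}-J(\bar\varepsilon)^{1/2}$, (7) and (8) give the lower bound in Part 2.

Now suppose that $\|f-\bar\varepsilon\|_K^2\le c_0$. By (7), $\Delta\le\sqrt{c_0}+o(1)$. For small $c_0$, (9) then gives $\|f\|_M^2\gtrsim w^3/\delta$. By (7) and (8), $\|\bar\varepsilon\|_M^2=o(w^3/\delta)$. This proves Part 3.

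*Upper bound in Part 2.* If $w^3\ge\delta$, take $f=0$, for which $J=\gamma$. Otherwise take $n=\lfloor c/w\rfloor$, with $c$ so small that the polynomials of Lemma A.3 are sums of at most $m$ ridge functions.

Fix an integer $k\ge1/(1-\lambda)$. Choose $b$ in Lemma A.3 with integral $1$ and vanishing moments of orders $1,\dots,k-1$. Then $H$ is a Schwartz function, and $|H(t)-1|\lesssim|t|^k$. Put $F=QH(nP)$. By (5),
$$\|F\|_M^2\lesssim n^{-2}\,\mathbb E_M(1+n|P|)^{-2}\lesssim n^{-3}.$$
By (4) and $n\sigma\lesssim\sigma^{1-\lambda}$,
$$\mathbb E_K|F(z)/\sigma-N_x\varepsilon|^2\lesssim\sigma^2+(n\sigma)^{2k}\lesssim\delta .$$
Lemma A.3 with $N=2$ now gives $J(\tilde F/\sigma)\lesssim n^{-3}/\delta+\delta\lesssim w^3/\delta$. Lemma A.4 completes the proof. □

**Remark A.6.** Suppose instead that $\nu_K$ has a smooth compactly supported density on the hyperplane $z_d=0$. Lemma A.4 still holds, by the argument given there for $\rho_M$. The single unit $f(z)=T\tau(z_d/(\sigma T))\,e_d$ has $J(f)\lesssim\sigma T^3$, and hence $\mathcal E(f)\lesssim\sigma T^3$.

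## B. Supplementary materials for Section 3

### B.1. Proof of Proposition 3.1

Apply Lemma A.5 with $\zeta=1$, and Lemma A.4 on the cell. Together they give
$$|\mathbb E\langle\varepsilon,f(z)\rangle|\lesssim\sigma w^{-3/2}(\mathbb E|f(z)|^2)^{1/2}.$$
The condition $\mathcal L(f)\le d$ says that $\mathbb E|f(z)|^2\le2\,\mathbb E\langle\varepsilon,f(z)\rangle$. Hence $\mathbb E|f(z)|^2\lesssim\delta w^{-3}$. The last assertion follows because (7) gives $\|\bar\varepsilon\|_M\to0$ and $\|\bar\varepsilon\|_K\to1$. □

### B.2. Proof of Theorem 3.2

Proposition 3.1 bounds the drift of (1) in $L^2(U)$, uniformly in time. We need to know in addition that a ridge sum cannot concentrate on small balls. The next lemma uses the classical difference identity for ridge sums (see Pinkus, 2015).

**Lemma B.1.** *For $f\in V$, $y\in\mathbb R^d$ and $0<h\le\eta$,*
$$\int_{y+B_h}|f|^2\le4^m(mh/\eta)^{d-1}\int_{y+B_{2\eta}}|f|^2 .$$

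*Proof.* Choose independent vectors $v_i$, each uniform in the disc $\theta_i^\perp\cap B_{\eta/m}$, and put $v_S=\sum_{i\in S}v_i$. The difference operator with step $v_i$ annihilates the $i$-th ridge function. Therefore $\sum_{S\subset\{1,\dots,m\}}(-1)^{|S|}f(z+v_S)=0$, and
$$|f(z)|^2\le2^m\sum_{S\ne\emptyset}|f(z+v_S)|^2 .$$
For nonempty $S$, conditioning on all but one of its vectors shows that $v_S$ lies in a given ball of radius $h$ with probability at most $(mh/\eta)^{d-1}$. Also $|v_S|\le\eta$. Integrate over $z\in y+B_h$ and take expectations. □

*Proof of Part 1.* Here constants may depend on $m$. Let $U'=K+B_\eta$, and let $b_t$ be the drift of (1) multiplied by $\mathbf 1_{U'}$. Proposition 3.1, (6) and Lemma B.1 give
$$\int_{y+B_h}|b_t|^2\lesssim h^{d-1}\qquad\text{for all }y,\ h>0,\ t<\delta_0 .$$
Indeed, a small ball meeting $U'$ lies in a ball of twice the radius centered in $U'$. For larger balls, use the bound in $L^2(U)$.

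Summing over dyadic annuli yields $\mathbb E|b_t(y+W_r)|^2\lesssim r^{-1/2}$, uniformly in $y$ and $t$. Thus, if $t_0$ is close enough to $\delta_0$,
$$\sup_{y,\ t_0\le s<\delta_0}\ \mathbb E\int_s^{\delta_0}6\,|b_t(y+W_{t-s})|^2\,dt\le\frac34 .$$
Khasminskii's lemma (Khasminskii, 1959) states that a uniform bound $a<1$ of this form bounds the exponential moment of the integral by $1/(1-a)$. Here that bound is $4$.

Fix $t_1\in(t_0,\delta_0)$. The drift $b$ is bounded on $[t_0,t_1]$. By Girsanov's theorem, until it leaves $U'$ the sampler has the law of Brownian motion weighted by $Z=\exp(I-\langle I\rangle/2)$, where $I=\int_{t_0}^{t_1}b_t\cdot dW_t$. By Cauchy–Schwarz,
$$\mathbb EZ^2\le\big(\mathbb Ee^{4I-8\langle I\rangle}\big)^{1/2}\big(\mathbb Ee^{6\langle I\rangle}\big)^{1/2}\le2 .$$
The set $K+B_r$ has volume $O(r)$ for $r\le1$. A second application of Cauchy–Schwarz gives
$$\mathbb P\big(Y_t\in U'\text{ on }[t_0,t_1],\ Y_{t_1}\in K+B_r\big)\lesssim r^{1/2}(t_1-t_0)^{-d/4}.$$
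Let $t_1\uparrow\delta_0$ using Fatou's lemma, and then let $r\to0$. The sampler has probability zero of staying in $U'$ from time $t_0$ and converging to a point of $K$. Every path that converges to a point of $K$ stays in $U'$ from some rational time on. A countable union finishes the proof. □

*Proof of Part 2.* Use $f_\delta=0$ for the cell and $f_\delta(z)=z(|z|^2-1)/(2\sigma)$ for the sphere. The identity
$$6z_jz_i^2=(z_j+z_i)^3+(z_j-z_i)^3-2z_j^3\tag{10}$$
shows that the latter belongs to $\mathcal R_{2d-1}$. For $|x|=1$, Taylor expansion gives $|f_\delta(z)-N_x\varepsilon|\lesssim\sigma(|\varepsilon|^2+|\varepsilon|^3)$. By Lemma A.4, both excess losses are $O(\delta)$.

For each component, Girsanov's theorem with localization, as in Chen et al. (2023), bounds the relative entropy of the exact reverse path law with respect to the law of (1). The bound is one half of the integral of the excess loss against $d\delta/\delta$ over $(0,\delta_0)$, which is $O(\delta_0)$. Pinsker's inequality bounds the total variation distance between the path laws by $O(\sqrt{\delta_0})$. The same bound holds for the outputs and for their mixtures. □

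## C. Supplementary materials for Section 4

All constants in this appendix are absolute. Rescale the input to
$$y=ax+s\varepsilon,\qquad a^2=\frac1{1+\delta},\qquad s^2=\frac\delta{1+\delta}.$$
The network classes are unchanged. Under $\nu_M$, the vector $y$ is standard Gaussian and the target is $sy$. Norms and inner products of functions below are taken in Gaussian $L^2$.

### C.1. Radial Hermite polynomials

Let $\mathsf H_n$ be the normalized Hermite polynomials. For unit vectors, $\langle\mathsf H_n(\omega\cdot y),\mathsf H_n(\omega'\cdot y)\rangle=(\omega\cdot\omega')^n$. With $\theta$ uniform on the unit sphere, put
$$\mu_\ell=\mathbb E\,\theta_1^{2\ell}=\prod_{i<\ell}\frac{1+2i}{d+2i},\qquad R_\ell(y)=\mu_\ell^{-1/2}\,\mathbb E_\theta\mathsf H_{2\ell}(\theta\cdot y),\qquad\pi_\ell=\prod_{i<\ell}\frac{2q-1+2i}{d+2i}.$$
The $R_\ell$ form an orthonormal basis of the radial functions, and $\|\nabla R_\ell\|^2=2\ell$.

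Let $r_\ell$ be the value of $R_\ell$ on the sphere of radius $\sqrt d$. Let $G$ be the density of $y$ under $\nu_K$, relative to the standard Gaussian. Mehler's formula gives $G=\sum_\ell a^{2\ell}r_\ell R_\ell$.

**Lemma C.1.** *For $n\ge1$, $\sum_{\ell\le n}r_\ell^2\le6\sqrt n$.*

*Proof.* For $0<\rho<1$, average the Mehler kernel with correlation $\rho$ over two independent points of the sphere. This gives
$$\sum_\ell\rho^{2\ell}r_\ell^2=c_d(1-\rho^2)^{-d/2}\int_{-1}^1e^{d\rho(t-\rho)/(1-\rho^2)}(1-t^2)^{(d-3)/2}\,dt,\qquad c_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)} .$$
Substitute $t=\rho+(1-\rho^2)(1-u)/(2\rho)$. Then $1-t^2\le(1-\rho^2)u$, so the right side is at most
$$\frac{c_d\,e^{d/2}}{2\rho\sqrt{1-\rho^2}}\int_0^\infty u^{(d-3)/2}e^{-du/2}\,du=\frac{\Gamma(d/2)\,e^{d/2}\,(2/d)^{(d-1)/2}}{2\sqrt\pi\,\rho\sqrt{1-\rho^2}}\le\frac1{\rho\sqrt{1-\rho^2}} .$$
The last step is Stirling's bound. Take $\rho^2=n/(n+1)$, for which $\rho^{2\ell}\ge1/e$ when $\ell\le n$. □

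**Lemma C.2.** *Let $h\in\mathcal R_{m',q}$ and $\ell\ge1$. Let $h^{(\ell)}$ be the Hermite component of $h$ of degree $2\ell-1$. Then*
$$\langle h,\nabla R_\ell\rangle^2\le2\ell\min\{1,\ dm'\pi_\ell\}\,\|h^{(\ell)}\|^2 .$$

*Proof.* The bound with $1$ is Cauchy–Schwarz. For the other, fix a coordinate $j$. By polarization,
$$h_j^{(\ell)}=\sum_kc_k\mathsf H_{2\ell-1}(\omega_k\cdot y),$$
where each unit vector $\omega_k$ lies in one of $m'$ subspaces of dimension at most $q$. Since $\mathsf H_n'=\sqrt n\,\mathsf H_{n-1}$ and $\mathbb E_\theta[\theta_j(\theta\cdot\omega)^{2\ell-1}]=\mu_\ell\,\omega_j$,
$$\langle h_j,\partial_jR_\ell\rangle=\sqrt{2\ell\mu_\ell}\sum_kc_k\omega_{kj}.$$

For $i\le d$, define the symmetric matrix $S_i=\sum_kc_k\omega_{ki}\,\omega_k^{\otimes(\ell-1)}(\omega_k^{\otimes(\ell-1)})^\top$. Then $\operatorname{tr}S_j=\sum_kc_k\omega_{kj}$ and $\sum_i\|S_i\|_F^2=\|h_j^{(\ell)}\|^2$. The range of $S_j$ lies in the sum of the $(\ell-1)$-st symmetric powers of the $m'$ subspaces. Hence
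$$\operatorname{rank}S_j\le m'\binom{\ell+q-2}{\ell-1}\le m'\prod_{i<\ell}\frac{q+i}{1+i}\le\frac{m'\pi_\ell}{\mu_\ell}.$$
The last step uses $(q+i)(1+2i)\le(1+i)(2q-1+2i)$. The inequality $(\operatorname{tr}S_j)^2\le\operatorname{rank}(S_j)\|S_j\|_F^2$ now gives
$$\langle h_j,\partial_jR_\ell\rangle^2\le2\ell\,m'\pi_\ell\|h_j^{(\ell)}\|^2 .$$
Sum over $j$ by Cauchy–Schwarz. □

### C.2. Proof of Theorem 4.1

Define
$$u=\frac{|y|^2-d}{2s\sqrt d},\qquad v=\frac{\langle\varepsilon-sy,y\rangle}{\sqrt d},\qquad g=\frac{x\cdot\varepsilon}{\sqrt d},\qquad\chi=\frac{|\varepsilon|^2-d}{\sqrt d}.$$
Under $\nu_K$, the variable $g$ is standard normal, each fixed moment of $\chi$ is bounded uniformly in $d$, and
$$u=ag+\tfrac12s\chi,\qquad v=ag+s\chi-2s^2u,\qquad|y|^2/d=1+2su/\sqrt d .\tag{11}$$

*Part 1.* The linear map $sy$ is exact for the cell. For the sphere take $f=sy+uy/\sqrt d$, which lies in $\mathcal R_{2d-1}$ by (10). By rotational symmetry, both $f$ and the target are parallel to $y$. By (11),
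$$\langle\varepsilon-f,y\rangle/\sqrt d=v-u|y|^2/d=\tfrac12s\chi-2s^2u-2su^2/\sqrt d ,$$
which has second moment $O(s^2)$. Conditional Jensen's inequality shows that the region $|y|\ge\sqrt d/2$ contributes $O(s^2)$ to $\mathcal E_K(f)$.

On its complement, for small $s$, we have $|\varepsilon|\ge\sqrt d/(4s)$ and $|f|\le\sqrt d/s\le4|\varepsilon|$. Gaussian tails bound this contribution by $O(de^{-c'd/s^2})=O(s^2)$, with $c'>0$ absolute.

*Part 2.* We first show that the linear map has large excess loss on the mixture. Put $T=s^{-1/4}$ and $h=u\mathbf 1_{|u|\le T}\,y/\sqrt d$. Then
$$\mathcal E(sy)\ge\mathcal L(sy)-\mathcal L(sy+h)=\mathbb E_K\big[vu\mathbf 1_{|u|\le T}\big]-\tfrac12\mathbb E_K|h|^2-\tfrac12\mathbb E_M|h|^2 .$$
By (11), the first term is $1-O(s+T^{-2})$, and $\mathbb E_K|h|^2\le1+O(s)$. The chi-square density is $O(d^{-1/2})$, so $\mathbb P_M(|u|\le T)=O(sT)$ and $\mathbb E_M|h|^2=O(sT^3)$. For small $\delta_*$, it follows that
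$$\mathcal E(sy)\ge\tfrac12-O(s^{1/4})\ge\tfrac38 .\tag{12}$$

Now let $f\in\mathcal R_{m,q}$, and suppose that $d(m+1)\pi_L\le1$. Put $h=f-sy\in\mathcal R_{m+1,q}$. Under $\nu_K$ the target is $sy-s\nabla G/G$. Therefore
$$\mathcal L(sy)-\mathcal L(f)\le s\,|\langle\nabla G,h\rangle|-\tfrac12\|h\|^2 .$$
Lemma C.2 and Cauchy–Schwarz give $|\langle\nabla G,h\rangle|\le B\|h\|$, where
$$B^2=\sum_{\ell\ge1}2\ell\,r_\ell^2\min\{1,\pi_\ell/\pi_L\}.$$
Since $d\ge10q-5$, we have $\frac{2q-1+2i}{d+2i}\le\frac{1+2i}{5+2i}$ for all $i\ge0$. For $\ell\ge L\ge1$, the product telescopes to give
$$\frac{\pi_\ell}{\pi_L}\le\frac{(2L+1)(2L+3)}{(2\ell+1)(2\ell+3)}\le\frac{4L^2}{\ell^2}.$$
Summing over dyadic ranges with Lemma C.1 yields $B^2\lesssim L^{3/2}$. Hence
$$\mathcal L(sy)-\mathcal L(f)\le\tfrac12s^2B^2\lesssim\delta L^{3/2}\le c^{3/2}.$$
Choose $c$ so that this gain is at most $1/16$, and decrease $\delta_*$ so that $L\ge1$. By (12), $\mathcal E(f)\ge5/16$. Thus $\mathcal E(f)\le1/4$ forces $d(m+1)\pi_L>1$, which is the stated bound. □
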